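\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[vmargin=25mm,hmargin=22mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Gaussian isoperimetry for attacks of fixed length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary observes a standard Gaussian vector in $\rr^n$ and has to move it by a distance of exactly $R$. We show that for $n\ge2$ and $R\le c\sqrt n$, where $c>0$ is an absolute constant, a half-space is an optimal deterministic test at every false alarm rate. Equivalently, in this range the Gaussian isoperimetric inequality remains true, with no loss, when the ball is replaced by its boundary sphere. This fails for $n=1$, and it fails once $R$ exceeds $(2/\sqrt e+o(1))\sqrt n$.
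\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We study the testing problem of Smirnov \cite{Smirnov}. Let $\boldsymbol X$ have the standard Gaussian law $\gamma$ on $\rr^n$, and let $\Theta\subset\rr^n$ be a known set of perturbations. A classifier receives a vector $\boldsymbol X'$ and chooses between
\[
H_0:\ \boldsymbol X'=\boldsymbol X
\qquad\text{and}\qquad
H_1:\ \boldsymbol X'=\boldsymbol X+\boldsymbol\theta(\boldsymbol X),\quad \boldsymbol\theta(\boldsymbol X)\in\Theta .
\]
As in \cite{Smirnov}, tests are deterministic: a test is a Borel set $\Omega$ on which $H_0$ is accepted. The adversary knows both $\Omega$ and $\boldsymbol X$, so the two error rates are
\[
P(\text{accept }H_1\mid H_0)=1-\gamma(\Omega),\qquad
P(\text{accept }H_0\mid H_1)=\gamma(\Omega-\Theta).
\]

Let $S_R$ and $B_R$ be the sphere and the closed ball of radius $R$ about the origin. For attacks of fixed length, $\Theta=S_R$ with $n\ge2$, Smirnov \cite[Proposition 3]{Smirnov} proves that
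\begin{equation}\label{smirnov}
\gamma(\Omega+S_R)\ge\gamma(\Omega)-\gamma(B_{R/2}).
\end{equation}
His attack rotates $\boldsymbol X$ at random and makes no use of the test. We ask how far \eqref{smirnov} can be improved.

If shorter moves are allowed too, the answer is the Gaussian isoperimetric inequality \cite{Borell,ST}. With $\Phi$ the standard normal distribution function, it reads
\begin{equation}\label{iso}
\gamma(\Omega+B_R)\ge\Phi\bigl(\Phi^{-1}(\gamma(\Omega))+R\bigr).
\end{equation}
However, $\Omega+S_R$ can be much smaller than $\Omega+B_R$, and it need not even meet $\Omega$. On the line, the union of the intervals $|x-2kR|<R/2$, $k\in\mathbb Z$, satisfies $\gamma(\Omega+S_R)<\gamma(\Omega)$ for every $R>0$. This set is the basis of the parity test in \cite{Smirnov}. Our main result is that in every other dimension, up to radii of order $\sqrt n$, the sphere obeys the same bound as the ball.

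\begin{proposition}[Sphere]\label{t_sphere}
There are an absolute constant $c>0$ and, for each $n\ge2$, a radius $R_n$ with
\begin{equation}\label{range}
c\sqrt n\le R_n\le\sqrt8\,\bigl((n/2)!\bigr)^{1/n}=\bigl(2/\sqrt e+o(1)\bigr)\sqrt n
\end{equation}
such that the following holds.
\begin{enumerate}
\item If $0<R\le R_n$, then every Borel set $\Omega\subset\rr^n$ satisfies
\begin{equation}\label{main}
\gamma(\Omega+S_R)\ge\Phi\bigl(\Phi^{-1}(\gamma(\Omega))+R\bigr).
\end{equation}
Half-spaces give equality. If $R<R_n$ and $0<\gamma(\Omega)<1$, then equality forces $\Omega$ to be a half-space up to a null set.
\item Conversely, if $R>R_n$, then some Borel set violates \eqref{main}.
\end{enumerate}
\end{proposition}

Thus, for $R\le R_n$, a test with false alarm rate $\alpha$ catches the adversary with probability at most $\Phi(\Phi^{-1}(\alpha)-R)$, and this value is attained. The bound supplied by \eqref{smirnov} is $\alpha+\gamma(B_{R/2})$. Our constant $c$ is very small, and we do not determine the limit of $R_n/\sqrt n$.

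The proof has two stages. First we obtain \eqref{main} with $\kappa R$ in place of $R$ on the right, for an absolute $\kappa>0$. For small radii, and for small sets, this comes from the identity $S_R+S_R=B_{2R}$ and a Gaussian form of Pl\"unnecke's inequality (\S\,\ref{plunnecke}). The remaining sets are treated by a density increment argument (\S\,\ref{rough}).

The second stage shows that the rough inequality improves itself to the exact one (\S\,\ref{sharp}). Applied to slices, it lets us replace the hollow sphere by a solid but thin ellipse. Near its tip the ellipse contains a round disc, so nothing is lost at short range. Gaussian smoothing then carries the exact constant to the full radius. In the plane the slices are lines, where the rough inequality is false, and we use an induction over scales instead.

The hypercube $\{-a,a\}^n$ studied in \cite{Smirnov} is a product of zero-dimensional spheres. For every fixed $a>0$, its attacks can be detected with error rates tending to zero as $n\to\infty$. Vector-valued observations behave very differently.

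\begin{proposition}[Products of spheres]\label{t_product}
Let $X_1,\dots,X_n$ be independent standard Gaussian vectors in $\rr^d$, where $d\ge2$, and let $0<a\le R_d$. Let $\Theta$ be a Borel set with $(S_a)^n\subset\Theta\subset(B_a)^n$. Then for every $n\ge1$ and $0<\alpha<1$,
\[
\min\bigl\{P(\text{\normalfont accept }H_0\mid H_1):\ P(\text{\normalfont accept }H_1\mid H_0)\le\alpha\bigr\}
=\Phi\bigl(\Phi^{-1}(1-\alpha)+a\bigr).
\]
The minimum is attained by thresholding one coordinate of one observation.
\end{proposition}

Beyond $R_n$, a weaker form of \eqref{main} survives until $R$ is close to $2\sqrt n$. It cannot go further, since for $R\ge(2+\eps)\sqrt n$ both errors of the test $\|\boldsymbol X'\|<R/2$ tend to zero.

\begin{corollary}[Large radii]\label{t_large}
For each $0<\eps<1$ there are $C_\eps,c_\eps>0$ such that, for $n\ge2$, $0<R\le(2-\eps)\sqrt n$ and every Borel set $\Omega\subset\rr^n$,
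\[
\min\{\gamma(\Omega),\,1-\gamma(\Omega+S_R)\}\le C_\eps e^{-c_\eps R^2}.
\]
\end{corollary}

Earlier work on data-dependent attacks looks for the scale at which detection becomes possible. Mendelson, Paouris and Vershynin \cite{MPV} find it for highly symmetric sets. For the exterior of a ball it is $(2+o(1))\sqrt n$. Huang \cite{Huang} uses a smooth parity test to disprove their conjecture about general sets. These results do not give the optimal error rates below that scale.

Inequality \eqref{main} is also a statement about two sets with one forbidden distance. The classical result of this kind is the Frankl--R\"odl theorem \cite{FR}, an exponential bound on the discrete cube, and \S\,\ref{rough} adapts its proof. The closest exact result known to us is in the preprint \cite{IGPBF}, which treats two subsets of a sphere with no orthogonal pair and finds double caps to be extremal. Orthogonality corresponds to $R\approx\sqrt{2n}$, beyond the range \eqref{range}, and we do not use that result. In \S\,\ref{plunnecke} we adapt Petridis's proof \cite{Petridis} of Pl\"unnecke's inequality. The passage from a function to its subgraph in \S\,\ref{lifting} is standard; see \cite{Ehrhard,Bobkov}.

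\section{Lifting and smoothing}\label{lifting}

We write $\gamma$ for the standard Gaussian measure in any dimension, and call $\ell(U)=\Phi^{-1}(\gamma(U))$ the \emph{level} of $U$. A sum of levels with a term $-\infty$ is read as $-\infty$. Sums of Borel sets are analytic, hence measurable, and we replace them by Borel subsets of the same measure when needed.

Besides \eqref{smirnov} and \eqref{iso}, we use three standard facts. The Neyman--Pearson lemma gives
\begin{equation}\label{shift}
\ell(U)-\|x\|\le\ell(U+x)\le\ell(U)+\|x\|.
\end{equation}
Maurey's property $(\tau)$ \cite{Maurey} says that, for Borel functions $F,G\ge0$,
\begin{equation}\label{tau}
F(x)G(y)\le e^{\|x-y\|^2/4}\ \text{ for all }x,y
\quad\Longrightarrow\quad\int F\,d\gamma\int G\,d\gamma\le1.
\end{equation}
Finally, the function $m=\Phi'/\Phi$ satisfies $-1<m'<0$, $m(u)\ge-u$ and $3/4<m(0)<1$. In particular,
\begin{equation}\label{mills}
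e^{tm(u)-t^2/2}\le\Phi(u+t)/\Phi(u)\le e^{tm(u)}\qquad(t\ge0),
\end{equation}
and the ratio in the middle is non-increasing in $u$.

A pair $(U,V)$ of Borel sets \emph{avoids} a compact set $\Gamma$ if $y-x\notin\Gamma$ for all $x\in U$, $y\in V$. Define
\[
K(\Gamma)=-\sup\{\ell(U)+\ell(V):\ (U,V)\text{ avoids }\Gamma\},
\]
and write $K_n(R)=K(S_R)$ for the sphere in $\rr^n$. Half-spaces show that $K_n(R)\le R$. Inequality \eqref{main} holds for all $\Omega$ exactly when $K_n(R)=R$.

To prove $K(\Gamma)\ge K$ for a given $K>0$, it is enough to check that
\begin{equation}\label{half}
\ell(U\pm\Gamma)\ge\ell(U)+K\qquad\text{whenever }-\infty<\ell(U)\le0.
\end{equation}
Indeed, if $(U,V)$ avoids $\Gamma$, then $(V,U)$ avoids $-\Gamma$, so \eqref{half} settles every pair with a nonpositive level. If both levels were positive, shrinking $U$ to level $0$ would give a contradiction.

\begin{lemma}\label{l_lift}
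Let $K>0$, and let $f,g:\rr^k\to[-\infty,\infty]$ be Borel functions with
\[
f(x)+g(y)\le-\sqrt{K^2-\|x-y\|^2}\qquad\text{whenever }\|x-y\|<K.
\]
Then $\Phi^{-1}\bigl(\int\Phi(f)\,d\gamma\bigr)+\Phi^{-1}\bigl(\int\Phi(g)\,d\gamma\bigr)\le-K$.
\end{lemma}

\begin{proof}
The two integrals are the measures of the subsets $\{(x,h):h<f(x)\}$ and $\{(y,h'):h'>-g(y)\}$ of $\rr^{k+1}$. By assumption these sets are at distance at least $K$. Apply \eqref{iso} with radii increasing to $K$.
\end{proof}

For Borel sets $U,V\subset\rr^n$ and $0<\lambda<1$, put
\begin{equation}\label{fg}
f(x)=\ell\bigl((U-x)/\lambda\bigr),\qquad g(y)=\ell\bigl((V-y)/\lambda\bigr).
\end{equation}

\begin{lemma}\label{l_smooth}
Let $K>0$. Suppose that the functions \eqref{fg} satisfy
\[
f(x)+g(y)\le-\min\bigl\{(K-\|x-y\|)/\lambda,\ K\bigr\}\qquad\text{whenever }\|x-y\|<K.
\]
Then $\ell(U)+\ell(V)\le-K$.
\end{lemma}

\begin{proof}
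Let $\mu=\sqrt{1-\lambda^2}$. Then $\gamma(U)=\int\Phi(f(\mu x))\,d\gamma(x)$, and likewise for $V$. For $0\le t<K$, the Cauchy--Schwarz inequality gives $\mu t+\lambda\sqrt{K^2-t^2}\le K$. Hence
\[
\min\{(K-\mu t)/\lambda,\ K\}\ge\sqrt{K^2-t^2},
\]
and Lemma \ref{l_lift} applies to $f(\mu\,\cdot)$ and $g(\mu\,\cdot)$.
\end{proof}

\begin{lemma}\label{l_mono}
If $K_n(R)\ge K>0$ and $0<\lambda<1$, then $K_n(\lambda R)\ge\lambda K$.
\end{lemma}

\begin{proof}
Let $(U,V)$ avoid $S_{\lambda R}$. For each $x$, the pair $((U-x)/\lambda,(V-x)/\lambda)$ avoids $S_R$, so $f(x)+g(x)\le-K$. By \eqref{shift}, $f(x)+g(y)\le-(\lambda K-\|x-y\|)/\lambda$. Apply Lemma \ref{l_smooth} with $\lambda K$ in place of $K$.
\end{proof}

\section{A Gaussian Pl\"unnecke inequality}\label{plunnecke}

If two moves can reach every point of a ball, then one move already enlarges a small set.

\begin{lemma}\label{l_plun}
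Let $\Gamma\subset B_\rho$ be compact, with $\Gamma+\Gamma\supset B_{2h}$ for some $h>0$. For every Borel set $U$ of finite level $u$,
\[
\gamma(U+\Gamma)^2\ge e^{-\rho^2}\,\Phi(u)\,\Phi(u+2h).
\]
Consequently, by \eqref{mills},
\begin{equation}\label{expand}
\gamma(U+\Gamma)\ge\gamma(U)\exp\bigl(h\,m(u)-h^2-\rho^2/2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By inner regularity we may assume that $U$ is compact. Fix $\eps>0$ and let $S$ be the open $\eps$-neighborhood of $\Gamma$. Choose $C=\{c_1,\dots,c_N\}\subset\Gamma$ so that the open $\eps$-balls about its points cover $\Gamma$. Then $S+C\supset\Gamma+\Gamma\supset B_{2h}$. Set
\[
w_i(x)=e^{-\langle x,c_i\rangle-\|c_i\|^2/2},\qquad
\Lambda=e^{\rho(\rho+\eps)},\qquad
W=\max_i\sup_{U+S}w_i<\infty.
\]
Thus $\gamma(E+c_i)=\int_Ew_i\,d\gamma$ for Borel $E$, and $w_i(x+s)\le\Lambda w_i(x)$ for $s\in S$.

Let $M$ be the infimum of $\gamma(E+S)/\gamma(E)$ over Borel sets $E\subset U$ of positive measure. Given $\eta>0$, fix such an $E$ with ratio at most $M+\eta$. Every Borel set $Z\subset E$ satisfies $\gamma(Z+S)\ge M\gamma(Z)$, and therefore
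\begin{equation}\label{minimal}
\gamma\bigl((E+S)\setminus(Z+S)\bigr)\le M\gamma(E\setminus Z)+\eta\gamma(E).
\end{equation}
Define
\[
Z_i=E\cap\bigcup_{j<i}(E+c_j-c_i),\qquad E_i=E\setminus Z_i,\qquad Y_i=(E+S)\setminus(Z_i+S).
\]
The sets $E_i+c_i$ partition $E+C$. The sets $Y_i+c_i$ cover $E+S+C$, because each point of $Z_i+S+c_i$ lies in $E+S+c_j$ for some $j<i$.

For $t>0$, take $Z=Z_i\cup\{x\in E:\Lambda w_i(x)\le t\}$. Then $Y_i\cap\{w_i>t\}$ misses $Z+S$, so \eqref{minimal} gives
\[
\gamma\bigl(Y_i\cap\{w_i>t\}\bigr)\le M\gamma\bigl(E_i\cap\{\Lambda w_i>t\}\bigr)+\eta\gamma(E).
\]
Integrating over $0<t<W$, we get $\gamma(Y_i+c_i)\le M\Lambda\gamma(E_i+c_i)+\eta W\gamma(E)$. Sum over $i$ and use $C\subset S$:
\[
\gamma(E+B_{2h})\le M\Lambda\gamma(E+C)+\eta NW\gamma(E)
\le\bigl(M\Lambda(M+\eta)+\eta NW\bigr)\gamma(E).
\]
On the other hand, \eqref{iso} and $\ell(E)\le u$ give
\[
\frac{\gamma(E+B_{2h})}{\gamma(E)}\ge\frac{\Phi(\ell(E)+2h)}{\Phi(\ell(E))}\ge\frac{\Phi(u+2h)}{\Phi(u)}.
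\]
Letting $\eta\to0$, we find $\Lambda M^2\ge\Phi(u+2h)/\Phi(u)$. Finally, $\gamma(U+S)\ge M\Phi(u)$, and $U+S$ decreases to the compact set $U+\Gamma$ as $\eps\to0$.
\end{proof}

The lemma applies equally to $-\Gamma$, and $m(u)>3/4$ for $u\le0$. So \eqref{expand}, \eqref{mills} and \eqref{half} show that
\begin{equation}\label{small}
h^2+\rho^2/2\le3h/8\quad\Longrightarrow\quad K(\Gamma)\ge h/2.
\end{equation}
For $n\ge2$ we have $S_R+S_R=B_{2R}$, and we may take $h=\rho=R$. In particular,
\begin{equation}\label{quarter}
K_n(R)\ge R/2\qquad\text{for }n\ge2,\ 0<R\le1/4.
\end{equation}

\section{A rough bound}\label{rough}

We now extend \eqref{quarter}, with a smaller constant, to radii of order $\sqrt n$. Following the scheme of \cite{FR}, we remove one coordinate at a time. Each removal either increases the product of the measures or widens the interval of forbidden distances.

Say that $(U,V)$ \emph{omits} $[p,q]$ if $\|x-y\|^2\notin[p,q]$ for all $x\in U$, $y\in V$. The space $\rr^0$ is a point of measure one.

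\begin{lemma}\label{l_step}
There are absolute constants $0<\delta\le1/16$ and $T\ge1$ with the following property. Let $U,V\subset\rr^k\times\rr$ omit $[p,q]$, and let $\Pi=\gamma(U)\gamma(V)>0$. Then there are Borel sets $U',V'\subset\rr^k$, with $\Pi'=\gamma(U')\gamma(V')$, for which one of the following holds:
\begin{enumerate}
\item[(i)] they omit $[p-t,q-t]$ for some $t\ge0$, and $\Pi'\ge e^{\delta+t/8}\,\Pi$;
\item[(ii)] they omit $[p-t,q-t]$ for some $0\le t\le T$, and $\Pi'\ge e^{\delta}\,\Pi$;
\item[(iii)] they omit $[p-1,q]$, and $\Pi'\ge e^{-1/16}\,\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) and (ii) are impossible. Write
\[
U^z=\{x:(x,z)\in U\},\qquad U_x=\{z:(x,z)\in U\},
\]
and similarly for $V$. Put $a(z)=\gamma(U^z)/\gamma(U)$ and $b(z)=\gamma(V^z)/\gamma(V)$. Both functions have mean $1$.

The pair $(U^z,V^{z'})$ omits $[p-t,q-t]$ with $t=(z-z')^2$. Since (i) fails, $a(z)b(z')\le e^{\delta+(z-z')^2/8}$. By \eqref{tau}, $\int a^2d\gamma\int b^2d\gamma\le e^{2\delta}$. Each factor is at least $1$, so each is at most $e^{2\delta}$.

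Let $Z_1,Z_2$ be independent standard normal variables, and set
\[
Z=\frac{Z_1+Z_2}2,\qquad t=\frac{(Z_1-Z_2)^2}4,\qquad
W=\frac{\gamma(U^{Z_1}\cup U^{Z_2})}{\gamma(U)}.
\]
As $Z$ is equidistant from $Z_1$ and $Z_2$, the pair $(U^{Z_1}\cup U^{Z_2},V^Z)$ omits $[p-t,q-t]$. Since (ii) fails, $Wb(Z)\le e^\delta$ whenever $t\le T$. Also $W\le a(Z_1)+a(Z_2)$, so $\mathbb EW^2\le9$. The density of $Z$ is at most $\sqrt2$ times the standard normal density. For $0<\eta<1$, split according to the event $\{t\le T,\ b(Z)\ge1-\eta\}$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\mathbb EW\le\frac{e^\delta}{1-\eta}
+3\left(P(t>T)+\frac{\sqrt2\,(e^{2\delta}-1)}{\eta^2}\right)^{1/2}.
\]
Choose $\eta$ small, $T$ large, and then $\delta$ small, so that the right side is at most $1.005$.

Put $F(x)=\gamma(U_x)$. Then $\gamma(U)\,\mathbb EW=\int(2F-F^2)\,d\gamma$, and hence $\int F(1-F)\,d\gamma\le0.005\,\gamma(U)$. It follows that $\int_{\{F\le3/4\}}F\,d\gamma\le0.02\,\gamma(U)$. Thus $U'=\{x:\gamma(U_x)>3/4\}$ has measure at least $0.98\,\gamma(U)$. By symmetry, $V'=\{y:\gamma(V_y)>3/4\}$ has measure at least $0.98\,\gamma(V)$. Note that $0.98^2>e^{-1/16}$.

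Let $x\in U'$, $y\in V'$ and $0\le h\le1$. By \eqref{shift},
\[
\ell(U_x+h)+\ell(V_y)>2\Phi^{-1}(3/4)-1>0.
\]
So $U_x+h$ meets $V_y$, which gives $\|x-y\|^2+h^2\notin[p,q]$. This proves (iii).
\end{proof}

\begin{lemma}\label{l_FR}
Put $c_1=\delta/T$. If $U,V\subset\rr^n$ avoid $S_R$ and $0<R^2\le\delta n$, then
\[
\gamma(U)\gamma(V)\le e^{T/8-c_1R^2}.
\]
\end{lemma}

\begin{proof}
Assume $\Pi=\gamma(U)\gamma(V)>0$. Start from $p=q=R^2$, and apply Lemma \ref{l_step} until $p\le0$ or no coordinate is left. Let $N_1,N_2,N_3$ count the steps of the three types. Let $T_1,T_2$ be the sums of $t$ over the steps of types (i) and (ii). At the end, $q=R^2-T_1-T_2$ and $p=q-N_3$, and the final product $\Pi'$ satisfies
\[
\ln(\Pi'/\Pi)\ge\delta(N_1+N_2)+T_1/8-N_3/16.
\]
We have $T_2\le TN_2$. Since $p>0$ before each step, we also have $N_3\le Y$, where $Y=R^2+T-T_2$.

Suppose that $p\le0$ at the end. Then $\Pi'\le e^{-q/8}$: this follows from \eqref{tau} if $q\ge0$, and is trivial otherwise. Hence
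\[
-\ln\Pi\ge\delta N_2+\frac{R^2-T_2}8-\frac{N_3}{16}
\ge c_1T_2+\frac Y{16}-\frac T8\ge c_1R^2-\frac T8.
\]
In the remaining case $N_1+N_2+N_3=n$. Since $\Pi'\le1$, we get
\[
-\ln\Pi\ge\delta n-N_3/8\ge7R^2/8-T/8.\qedhere
\]
\end{proof}

\begin{lemma}\label{l_rough}
There are absolute constants $0<\kappa\le1/2$ and $c_2>0$ such that $K_n(R)\ge\kappa R$ for all $n\ge2$ and $0<R\le c_2\sqrt n$.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{c_1/2}$, $\kappa=\eta^2/100$ and $C=\max\{1/\delta,50\}$. First assume that $n\ge CR^2$ and $R\ge R_*$, where $R_*$ is a sufficiently large absolute constant. We check \eqref{half} for a set $U$ of finite level $u\le0$.

\emph{Case $u\le-3R$.} Here $m(u)\ge3R$. By \eqref{expand} and \eqref{mills},
\[
\gamma(U+S_R)\ge\Phi(u)e^{Rm(u)/2}\ge\Phi(u+R/2).
\]

\emph{Case $u\ge-\eta R$.} For large $R$, the number $\Phi(-\eta R)^2=e^{-(c_1/2+o(1))R^2}$ exceeds the bound of Lemma \ref{l_FR}. So the complement of $U+S_R$ has level below $-\eta R$, and $\ell(U+S_R)>\eta R\ge u+\kappa R$.

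\emph{Case $-3R<u<-\eta R$.} Split $\rr^n=E_1\oplus E_2$ orthogonally, with both dimensions at least $20R^2$. We expand $U$ by a short move in one factor and spend the remaining length in the other.

Set $\beta=2\sqrt{\gamma(U)}$. Through each point of $U$ pass two slices of $U$, parallel to $E_1$ and to $E_2$. By Markov's inequality, the points at which both slices have measure above $\beta$ lie in a product set of measure at most $(\gamma(U)/\beta)^2=\gamma(U)/4$. After relabeling, we may therefore assume that the $E_1$-slices of measure at most $\beta$ carry at least $3/8$ of the measure of $U$.

Let $\rho=\eta R/6$. For large $R$ we have $\beta\le2e^{-\eta^2R^2/4}\le\Phi(-3\rho)$. By \eqref{expand}, adding the sphere of radius $\rho$ in $E_1$ multiplies the measure of each of these slices by at least $e^{3\rho^2/2}=e^{\eta^2R^2/24}$. Next add the sphere of radius $\sqrt{R^2-\rho^2}$ in $E_2$. By \eqref{smirnov}, applied to slices, the measure drops by at most that of the ball of radius $R/2$ in $E_2$. By the Chernoff bound, this is at most
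\[
e^{R^2/8}\,2^{-\dim E_2/2}\le e^{-6R^2}\le\Phi(-3R)\le\gamma(U).
\]
The sum of the two spheres lies in $S_R$. Since $m(u)\le1+3R\le4R$, we obtain, for large $R$,
\[
\gamma(U+S_R)\ge\Bigl(\tfrac38e^{\eta^2R^2/24}-1\Bigr)\gamma(U)
\ge e^{4\kappa R^2}\Phi(u)\ge\Phi(u+\kappa R).
\]

This proves the bound when $R\ge R_*$ and $n\ge CR^2$. Now let $c_2=1/(4R_*\sqrt C)$. If $n\ge CR_*^2$, use the bound at $R=\sqrt{n/C}$ and then Lemma \ref{l_mono}. Otherwise $c_2\sqrt n\le1/4$, and \eqref{quarter} applies.
\end{proof}

\section{Proof of Proposition \ref{t_sphere}}\label{sharp}

For $0<r\le L$, let $\Gamma_{L,r}=S_L-(L-r)e_1$. This sphere encloses the origin and passes at distance $r$ from it. The next lemma says that an exact bound is needed only for small $r$.

\begin{lemma}\label{l_local}
Let $0<R<L$. If $K(\Gamma_{L,r})\ge\min\{r,R\}$ for all $0<r\le L$, then $K_n(R)=R$.
\end{lemma}

\begin{proof}
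Let $(U,V)$ avoid $S_R$, and put $\lambda=R/L$. For $\|x-y\|<R$, the pair $((U-x)/\lambda,(V-y)/\lambda)$ avoids $S_L-(y-x)/\lambda$. This is a rotated copy of $\Gamma_{L,r}$ with $r=(R-\|x-y\|)/\lambda$. So Lemma \ref{l_smooth} applies with $K=R$.
\end{proof}

We also need the fact that a thin ellipse contains a small disc touching its tip. Precisely, if $0<\sigma\le1$ and $|\tau|\le D\le\sigma^2L$, then
\begin{equation}\label{ellipse}
|p|\le L-D+|\tau|\quad\Longrightarrow\quad\sigma^2(L^2-p^2)\ge D^2-\tau^2.
\end{equation}
Indeed, with $s=D-|\tau|$ we have $\sigma^2(L^2-p^2)\ge\sigma^2s(2L-s)\ge s(2D-s)=D^2-\tau^2$.

\begin{lemma}\label{l_high}
If $n\ge3$ and $R=\kappa^2c_2\sqrt{n-1}$, then $K_n(R)=R$.
\end{lemma}

\begin{proof}
Put $L=c_2\sqrt{n-1}$. Let $(U,V)$ avoid $\Gamma_{L,r}$, and let $D=\min\{r,R\}\le\kappa^2L$. Denote by $U_t,V_t\subset\rr^{n-1}$ the slices with first coordinate $t$.

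Suppose that $\tau=t'-t$ satisfies $|\tau|<D$, and put $p=L-r+\tau$. Then $|p|\le L-D+|\tau|<L$, and $(U_t,V_{t'})$ avoids the sphere of radius $\sqrt{L^2-p^2}\le L$ in $\rr^{n-1}$. By Lemma \ref{l_rough} and \eqref{ellipse} with $\sigma=\kappa$,
\[
\ell(U_t)+\ell(V_{t'})\le-\kappa\sqrt{L^2-p^2}\le-\sqrt{D^2-\tau^2}.
\]
Lemma \ref{l_lift} gives $\ell(U)+\ell(V)\le-D$, and Lemma \ref{l_local} applies.
\end{proof}

\begin{lemma}\label{l_plane}
If $R=1/3840$, then $K_2(R)=R$.
\end{lemma}

\begin{proof}
Put $L=1/30$ and $b=L/64=2R$. For $0<\sigma\le1$ and $0<r\le L\sigma^2$, consider the ellipse
\[
Q(\sigma,r)=\{(\xi,\zeta):(\sigma\xi+L-r)^2+\zeta^2\le L^2\},
\]
and set $H(\sigma,r)=K(\partial Q(\sigma,r))$. Note that $\partial Q(1,r)=\Gamma_{L,r}$.

\emph{A rough estimate.} We claim that
\begin{equation}\label{Hrough}
H(\sigma,r)\ge r/(2\sigma).
\end{equation}
Let $h=r/\sigma\le L$. By \eqref{ellipse} with $D=r$ and $\tau=\sigma\xi$, the ellipse $Q=Q(\sigma,r)$ contains $B_h$. Each point of $B_h$ is therefore the midpoint of two points of $\partial Q$. Since $\xi\le h$ on $Q$, both lie on the arc $\Gamma=\partial Q\cap\{\xi\ge-3h\}$. Thus $\Gamma+\Gamma\supset B_{2h}$.

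On $\Gamma$ we have $\xi^2\le9h^2$ and $\zeta^2\le2L(r-\sigma\xi)\le8Lh$. So $\Gamma\subset B_\rho$ with $\rho^2=17Lh$. Then $h^2+\rho^2/2\le10Lh<3h/8$, and \eqref{small} gives \eqref{Hrough}.

\emph{Passing between scales.} Let $(U,V)$ avoid $\partial Q(\sigma,r)$. Put
\[
U_t=\bigl\{(\xi,\zeta):\bigl(\tfrac{\sqrt3}2t+\tfrac12\xi,\ \zeta\bigr)\in U\bigr\},
\]
and define $V_t$ likewise. Then $\int\gamma(U_t)\,d\gamma(t)=\gamma(U)$, and the same holds for $V$. With $\tau=t'-t$ and $\nu=\sqrt3\sigma/2$,
\begin{equation}\label{descend}
(U_t,V_{t'})\ \text{ avoids }\ \partial Q(\sigma/2,\,r-\nu\tau),
\end{equation}
whenever the parameters on the right are in the allowed range. For $K>0$ define
\[
D_\sigma(K)=\max\{\sigma\xi+\zeta^2/(2b):\ \xi^2+\zeta^2\le K^2\}.
\]
Clearly $D_\sigma(K)\ge\max\{\sigma K,K^2/(2b)\}$. Since $\nu\tau+\sigma\xi/2\le\sigma\sqrt{\tau^2+\xi^2}$, we also have
\begin{equation}\label{Drec}
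D_\sigma(K)\ge\nu\tau+D_{\sigma/2}\bigl(\sqrt{K^2-\tau^2}\bigr)\qquad(|\tau|<K).
\end{equation}

\emph{The induction.} Fix $N\ge1$ and put $\eps=8b\cdot4^{-N}$. We prove, for $\sigma=2^{-N},2^{-N+1},\dots,1$ in turn and for all $K>0$, that
\begin{equation}\label{claim}
\eps+D_\sigma(K)\le r\le L\sigma^2\quad\Longrightarrow\quad H(\sigma,r)\ge K.
\end{equation}
If $r\ge8b\sigma^2$, then $K\le\sqrt{2br}\le r/(2\sigma)$, and \eqref{Hrough} suffices. This covers the whole case $\sigma=2^{-N}$.

Suppose that $r<8b\sigma^2$. For $|\tau|<K$ we have $\nu|\tau|\le\sigma K\le r$. Together with \eqref{Drec}, this gives
\[
\eps+D_{\sigma/2}\bigl(\sqrt{K^2-\tau^2}\bigr)\le r-\nu\tau\le2r<L(\sigma/2)^2.
\]
By \eqref{descend} and the induction hypothesis, $\ell(U_t)+\ell(V_{t'})\le-\sqrt{K^2-\tau^2}$. Lemma \ref{l_lift} now gives \eqref{claim}.

For $K\le b$, the function $\xi+(K^2-\xi^2)/(2b)$ increases on $[-K,K]$, so $D_1(K)=K$. Taking $\sigma=1$ and letting $N\to\infty$, we obtain $H(1,r)\ge r$ for $r\le b$. For $b\le r\le L$, \eqref{Hrough} gives $H(1,r)\ge b/2=R$. Lemma \ref{l_local} applies.
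\end{proof}

\emph{The critical radius.} Define $R_n=\sup\{R>0:K_n(R)=R\}$. Part (2) holds by definition, and Lemmas \ref{l_high} and \ref{l_plane} give $R_n\ge c\sqrt n$. By Lemma \ref{l_mono}, \eqref{main} holds for all $R<R_n$.

For the upper bound, let $R=\sqrt8\,((n/2)!)^{1/n}$, and let $U$ be the open ball of radius $R/2$. Its Lebesgue volume is $(2\pi)^{n/2}$, so
\[
\gamma(U)>e^{-R^2/8}>\Phi(-R/2).
\]
Since $(U,U)$ avoids $S_R$, we get $K_n(R)<R$. Hence $R_n\le R$, and Stirling's formula completes \eqref{range}.

For compact $\Omega$, the function $R\mapsto\gamma(\Omega+S_R)$ is upper semicontinuous. So \eqref{main} also holds at $R=R_n$, first for compact sets and then, by inner regularity, for Borel sets.

\emph{Equality.} We use the equality case of \eqref{iso}: if $0<\gamma(E)<1$ and the open $R$-neighborhood of $E$ has level $\ell(E)+R$, then $E$ is a half-space up to a null set (see, e.g., \cite{BJ}).

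Suppose that $U$ has finite level and gives equality in \eqref{main}, with $R<R_n$. Let $V$ be a Borel subset of the complement of $U+S_R$ with the same measure as that complement. Run the proof of Lemma \ref{l_mono} with $\lambda=R/R_n$. The two sets in Lemma \ref{l_lift} are then at distance at least $R$, and their levels add up to $-R$. Hence the subgraph of $f(\mu\,\cdot)$ is a half-space up to a null set. By \eqref{shift}, $f$ is finite and $(1/\lambda)$-Lipschitz. So $f$ is affine, with slope at most $1/\lambda$.

Now $\Phi\circ f$ is the convolution of $1_U$ with the $N(0,\lambda^2I)$ density, and this convolution is injective on $L^\infty$. For affine $f_0$, it sends $\Phi\circ f_0$ to $\Phi\bigl(f_0/\sqrt{1+\lambda^2\|\nabla f_0\|^2}\bigr)$. A slope below $1/\lambda$ would therefore give $1_U=\Phi\circ f_0$ almost everywhere for some affine $f_0$, which is impossible. So the slope is $1/\lambda$, and $\Phi\circ f$ is the image of the indicator of a half-space. By injectivity, $U$ is that half-space up to a null set. \qed

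\section{Proofs of Proposition \ref{t_product} and Corollary \ref{t_large}}\label{consequences}

\begin{lemma}\label{l_product}
If $K(\Gamma_1)\ge K$ and $K(\Gamma_2)\ge K$ for some $K>0$, then $K(\Gamma_1\times\Gamma_2)\ge K$.
\end{lemma}

\begin{proof}
Let $(U,V)$ avoid $\Gamma_1\times\Gamma_2$. For $x,y$ in the first factor, let $f(x)$ and $g(y)$ be the levels of the slices of $U$ and $V$ over these points. Then $f(x)+g(y)\le-K$ whenever $y-x\in\Gamma_1$. So for $|h-h'|<K$, the pair $(\{f>h\},\{g>-h'\})$ avoids $\Gamma_1$, and
\[
\ell(\{f>h\})+\ell(\{g>-h'\})\le-K.
\]
By Fubini's theorem, $\int\gamma(\{f>h\})\,d\gamma(h)=\gamma(U)$ and $\int\gamma(\{g>-h'\})\,d\gamma(h')=\gamma(V)$. Apply Lemma \ref{l_lift} in the variables $h,h'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{t_product}]
Proposition \ref{t_sphere} and Lemma \ref{l_product} give $K((S_a)^n)\ge a$. Since $\Omega-\Theta\supset\Omega+(S_a)^n$, the lower bound follows. Conversely, accept $H_0$ when the first coordinate of the first observation is at most $\Phi^{-1}(1-\alpha)$. No attack in $(B_a)^n$ changes that coordinate by more than $a$, so this test attains the bound.
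\end{proof}

\begin{proof}[Proof of Corollary \ref{t_large}]
Let $(U,V)$ avoid $S_R$. We must bound $\min\{\gamma(U),\gamma(V)\}$. If $R\le c\sqrt n$, Proposition \ref{t_sphere} gives the bound $\Phi(-R/2)$. So assume $R>c\sqrt n$. By enlarging $C_\eps$, we may also assume that $n$ is large in terms of $\eps$.

Put $k=\lceil\eps n/4\rceil$ and $\rho=c\sqrt k$. Let $U',V'\subset\rr^{n-k}$ consist of the points over which the $k$-dimensional slices of $U$ and $V$, respectively, have level above $-\rho/4$. By Proposition \ref{t_sphere} in $\rr^k$, no distance between a point of $U'$ and a point of $V'$ lies in
\[
J=\Bigl[\sqrt{R^2-\rho^2},\ \sqrt{R^2-\rho^2/4}\,\Bigr].
\]
Write $4w$ for the length of $J$, so that $4w\ge3\rho^2/(16\sqrt n)$. The open $w$-neighborhoods of $U'$ and $V'$ avoid the sphere whose radius is the midpoint of $J$.

Since $R^2/4\le(1-\eps/2)n$, the ball $B_{R/2}\subset\rr^{n-k}$ has measure at most $1/2$ for large $n$. By \eqref{smirnov}, one of the two neighborhoods, say that of $U'$, has measure at most $3/4$. Then \eqref{iso} gives $\ell(U')\le1-w$, and
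\[
\gamma(U)\le\Phi(1-w)+\Phi(-\rho/4).
\]
Both $w$ and $\rho$ are bounded below by a positive multiple of $\sqrt n\ge R/2$, with the multiple depending only on $\eps$. The corollary follows.
\end{proof}

\end{document}
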